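\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\cp}{\operatorname{cap}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\vc}{\operatorname{vec}}

\begin{document}
\title{Pad\'e approximants beyond the precision of the data:\\ numerical rank and a Stahl theorem with noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider functions which are holomorphic in the unit disk and have a multivalued continuation outside a set of capacity zero, for instance non-rational algebraic functions. We study their $[n-1|n]$ Pad\'e approximants when the Taylor coefficients are known to precision $e^{-2n\ell}$, for any fixed $\ell>0$. Beyond a critical noise level, Stahl's problem of minimal capacity has to be replaced by another extremal problem for cuts, which also involves the unit circle.

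We show that this problem determines the asymptotic numerical rank of the Toeplitz matrix underlying robust Pad\'e approximation. It thus gives the $n$th root asymptotics of the $k$th singular value whenever $k/n$ has a limit in $(0,1)$. For independent noise satisfying a moment and a non-concentration condition, it also gives the almost sure limit distribution of poles and zeros, and a geometric rate of convergence in capacity off the cut and the circle. The proportion of poles which leave the cut for the unit circle equals the relative numerical rank deficiency.
\end{abstract}

\noindent{\bf AMS Classification (2020):} 41A21, 30E10, 31A15, 65F22

\section{Introduction and statement of the main results}\label{sec1}

Stahl's theorem \cite{St97} describes the Pad\'e approximants of a function with branch points, provided that its Taylor coefficients are known exactly. With rounded or noisy coefficients, this description fails from some degree onwards. Poles and zeros then gather near the unit circle, as first observed by Froissart \cite{Fr}, and the Toeplitz matrix defining the denominator becomes numerically rank deficient.

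Gonnet, G\"uttel and Trefethen \cite{GGT} use the second effect to fight the first: their robust Pad\'e approximants are obtained by lowering the degree according to the numerical rank. Beckermann and Matos \cite{BM} proved that these approximants are forward stable. They, and also Mascarenhas \cite{Ma}, found examples where spurious poles survive. This leaves open what the numerical rank is for a given function, how it is related to the poles created by noise, and what replaces Stahl's theorem when the degree is too large for the precision of the data. We answer these three questions, in the sense of $n$th root asymptotics, for the functions in Stahl's class.

As in the experiments of \cite{BM}, we take approximants of type $[n-1|n]$ of a series $\sum c_jz^j$ which converges in the unit disk. It is convenient to move the expansion point to infinity by $z\mapsto1/z$, which preserves the unit circle $\T$. Our standing assumption then reads as follows.
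\begin{description}
\item[(A)] The function $f(z)=\sum_{j\ge0}c_jz^{-j-1}$ is holomorphic for $|z|>1$. There is a compact set $E\subset\C$ of capacity zero such that $f$ can be continued from a neighborhood of $\infty$ along every path in $\C\setminus E$, and this continuation is not single-valued.
\end{description}
We may suppose that $0\in E$. Let $\mathcal P_n$ be the space of polynomials of degree at most $n$, and $\|q\|$ the Euclidean norm of the coefficient vector $\vc(q)$. The Pad\'e approximant is $p/q$, where $0\ne q\in\mathcal P_n$ and
\begin{equation}\label{pade}
 C_n\vc(q)=0,\qquad C_n=(c_{i+j})_{0\le i<n,\ 0\le j\le n},\qquad p=[qf]_+ .
\end{equation}
Here $[\cdot]_+$ is the polynomial part at infinity. Up to the order of its columns, $C_n$ is the Toeplitz matrix $C$ of \cite{BM,GGT}. Its singular values are $\sigma_1(C_n)\ge\dots\ge\sigma_n(C_n)$. Throughout,
$$
 \delta=\delta_n=e^{-2n\ell},\qquad \ell>0,
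$$
stands for the threshold or the noise level.

\subsection{An extremal problem for cuts}

A compact set $K\subset\C$ is called a {\em cut} if some function holomorphic in $\C\setminus K$ coincides with $f$ near $\infty$. Stahl \cite{St85} proved that there are cuts of minimal capacity, and that all of them have the same Green function $g_*$ with pole at $\infty$. For exact data, the poles of the Pad\'e approximants are distributed according to the corresponding equilibrium measure $\mu_*$, and the error behaves in capacity like $e^{-2ng_*}$, see \cite{St97}. We set
$$
 \ell_*=\max_{\T}g_* .
$$

For finite precision we let the charge choose between the cut and the unit circle, with a reward for the cut. Writing $I(\nu)=\iint\log\frac1{|x-y|}\,d\nu(x)d\nu(y)$, we define for any compact set $K$
\begin{equation}\label{LambdaK}
 \Lambda_K(\ell)=\max\bigl\{2\ell\,\nu(K)-I(\nu):\ \nu\text{ a probability measure on }K\cup\T\bigr\}.
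\end{equation}
This is a weighted energy problem in the sense of \cite[Chapter~I]{ST}. It has a unique maximizer $\mu_K$. Among the probability measures of finite energy on $K\cup\T$, it is characterized by the existence of a constant $\gamma_K$ such that $u_K(z)=\int\log|z-x|\,d\mu_K(x)-\gamma_K$ satisfies
\begin{equation}\label{frostman}
 u_K\le-\ell\ \text{ q.e.\ on }K,\qquad u_K\le0\ \text{ q.e.\ on }\T\setminus K,\qquad\text{with equality $\mu_K$-a.e.}
\end{equation}
As usual, q.e.\ means outside a set of capacity zero. With $\theta_K=\mu_K(K)$, integration against $\mu_K$ gives
\begin{equation}\label{euler}
 \Lambda_K(\ell)=\ell\,\theta_K+\gamma_K .
\end{equation}
We call a cut {\em extremal} for $\ell$ if it attains
$$
 \Lambda(\ell)=\inf\{\Lambda_K(\ell):K\text{ a cut}\}.
$$

\begin{theorem}\label{thm_cut}
Assume {\bf (A)}. For each $\ell>0$ there is an extremal cut $K_\ell$ of zero area such that $D_\ell=\C\setminus K_\ell$ is connected and $g_\ell:=u_{K_\ell}+\ell$ is positive in $D_\ell$. All cuts which are extremal for $\ell$ have the same measure $\mu_\ell:=\mu_{K_\ell}$. With $\theta(\ell):=\mu_\ell(K_\ell)$, the following statements hold.
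\begin{description}
\item[(a)] We have $\Lambda'=2\theta$, and $\theta$ is an increasing homeomorphism from $(0,\ell_*]$ onto $(0,1]$.
\item[(b)] If $\ell\ge\ell_*$, then $\theta(\ell)=1$, $g_\ell=g_*$ and $\mu_\ell=\mu_*$.
\item[(c)] If $\ell<\ell_*$, the mass $1-\theta(\ell)$ of $\mu_\ell$ outside the cut is carried by $\Sigma_\ell=\{z\in\T:g_\ell(z)=\ell\}$. We have $\Sigma_\ell\subset\Sigma_{\ell'}$ for $\ell'<\ell$, and $g_*\ge2\ell-\ell_*$ on $\Sigma_\ell$.
\end{description}
\end{theorem}

\subsection{Singular values and numerical rank}

\begin{theorem}\label{thm_rank}
Assume {\bf (A)}. For every $\ell>0$,
\begin{equation}\label{rank}
 \lim_{n\to\infty}\frac1n\,\#\{j:\sigma_j(C_n)>e^{-2n\ell}\}=\theta(\ell).
\end{equation}
Consequently, if $k/n\to x\in(0,1)$, then $\sigma_k(C_n)^{1/n}\to\exp(-2\theta^{-1}(x))$. Moreover, $\limsup_n\sigma_n(C_n)^{1/n}\le e^{-2\ell_*}$.
\end{theorem}

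No positivity and no general position of the branch points is required. For the last singular value one cannot expect a limit, since it vanishes inside large blocks of the Pad\'e table.

By the last assertion, an approximant which is robust for a threshold $\delta\to0$ has degree at most $(1+o(1))\log(1/\delta)/(2\ell_*)$. Combined with \cite[Lemma~3.2]{BM}, it also shows that the Sylvester matrix of a nondegenerate approximant has condition number at least $e^{2n\ell_*-o(n)}$. Under {\bf (A)}, this quantifies the expectation in \cite[\S7]{BM} that a diagonal contains only finitely many well-conditioned approximants.

\subsection{Pad\'e approximants of noisy data}

We now replace $c_j$ by $\widetilde c_j=c_j+\delta_n\eta_j$ for $0\le j<2n$, under the following assumption.
\begin{description}
\item[(N)] The real or complex random variables $\eta_j$ are independent. For some constant $M$, we have $\mathbb E|\eta_j|\le M$ and $\mathbb P(|\eta_j-a|\le r)\le Mr$ for all $j$, $a\in\C$ and $r>0$.
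\end{description}
This covers Gaussian and uniform noise. Let $\widetilde r_n=\widetilde p_n/\widetilde q_n$ be the ordinary Pad\'e approximant \eqref{pade} of the perturbed data, without any regularization, normalized by $\|\widetilde q_n\|=1$. The continuation of $f$ to $D_\ell$ is again denoted by $f$.

\begin{theorem}\label{thm_noise}
Assume {\bf (A)} and {\bf (N)}, and let $\ell>0$.
\begin{description}
\item[(a)] Almost surely, the zero counting measures of $\widetilde q_n$ and of $\widetilde p_n$, divided by $n$, both converge weakly to $\mu_\ell$.
\item[(b)] Almost surely, for every compact set $L\subset D_\ell\setminus\supp\mu_\ell$ and every $\epsilon>0$,
$$
 \cp\Bigl\{z\in L:\ |f(z)-\widetilde r_n(z)|^{1/(2n)}>e^{-\min(g_\ell(z),\ell)+\epsilon}\Bigr\}\to0 .
$$
\item[(c)] If $\ell\le\ell_*$, this rate is exact: for each $z\in D_\ell\setminus\T$ with $g_\ell(z)\ne\ell$, almost surely
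$$
 |f(z)-\widetilde r_n(z)|^{1/(2n)}\to e^{-\min(g_\ell(z),\ell)} .
$$
\item[(d)] If $\ell\ge\ell_*$, the conclusions of {\bf (a)} and {\bf (b)} also hold for all deterministic perturbations with $|\widetilde c_j-c_j|\le\delta_n$.
\end{description}
\end{theorem}

Thus the approximants still converge geometrically beyond the critical noise level, in a domain and at a rate given by Theorem~\ref{thm_cut}. The proportion $1-\theta(\ell)$ of the poles, together with as many zeros, goes to a part of $\T$ across which $f$ is holomorphic. This is the Froissart phenomenon. By Theorem~\ref{thm_rank}, the SVD counts these poles correctly up to $o(n)$.

We discuss some examples in \S\ref{sec2}. In \S\ref{sec3} we construct the cut from the numerical kernel of $C_n$. Theorems~\ref{thm_cut} and~\ref{thm_rank} are proved in \S\ref{sec4}, and Theorem~\ref{thm_noise} in \S\ref{sec5}. Earlier work and the origin of our tools are described in \S\ref{sec6}, and \S\ref{sec7} contains concluding remarks.

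\section{Some examples}\label{sec2}

\begin{example}
Up to a constant, the Stieltjes function in \cite[\S2]{BM} becomes $f(z)=(z^2-1)^{-1/2}$. Here $g_*(z)=\log|z+\sqrt{z^2-1}|$, and the maximum $\ell_*=\log(1+\sqrt2)$ is attained at $\pm i$. Hence a positive proportion of the poles leaves the cut precisely if $e^{\ell}<1+\sqrt2$. By Theorem~\ref{thm_cut}(c), these poles first appear near $\pm i$. For $\delta=10^{-16}$ the asymptotic formula puts the transition at $n\approx21$.
\end{example}

\begin{example}\label{exa2}
Suppose that $f$ is holomorphic for $|z|>r$ with $r<1$, and let $2\ell<\log(1/r)$. After padding with zeros, $C_n$ differs from the infinite Hankel matrix $(c_{i+j})$ by $o(\delta_n)$ in norm. The number of singular values of the latter above $\delta_n$ depends only on $n\ell$. Hence \eqref{rank} forces $\theta(\ell)=\alpha\ell$ in this range,for some $\alpha>0$.

It follows that $\Lambda=\ell\theta$, and so $\gamma_{K_\ell}=0$ by \eqref{euler}. Since $u_{K_\ell}\le\log^+|z|$, the maximum principle at $\infty$ gives $g_\ell=\ell+\log|z|$ for $|z|\ge1$. Thus $\Sigma_\ell$ is the whole circle. The noisy approximant has the error $\delta^{1+o(1)}$ for $|z|>1$. For $|z|<1$ it has the error $\delta^{\omega(z)+o(1)}$, where $\omega=g_\ell/\ell$ is the harmonic measure of $\T$ in the disk slit along $K_\ell$.
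\end{example}

\begin{example}
For exact data and threshold $\delta$, Stahl's theorem and the degree bound after Theorem~\ref{thm_rank} show that a robust Pad\'e approximant has, in capacity, an error of at least $\delta^{g_*(z)/\ell_*+o(1)}$. In the situation of Example~\ref{exa2}, consider the points with $|z|>1$ and $g_*(z)<\ell_*$. At these points the unregularized approximant of higher degree is more accurate, although its data carry noise of size $\delta$.
\end{example}

\section{The numerical kernel and the construction of the cut}\label{sec3}

We write $\varphi(z)=\log^+|z|$, which is the potential of normalized arc length $\tau$ on $\T$. The notation $a\lesssim b$ means $a\le An^Ab$, with $A$ independent of $n$. We use the following standard facts \cite{Ra,ST}.
\begin{itemize}
\item If the subharmonic functions $v_n$ are locally uniformly bounded above, then the regularization $v=(\limsup v_n)^*$ is subharmonic or $\equiv-\infty$, and equals $\limsup v_n$ q.e. By Hartogs' lemma, $\limsup\max_L(v_n-\psi)\le\max_L(v-\psi)$ for $L$ compact and $\psi$ continuous. If $v\not\equiv-\infty$, some subsequence converges in $L^1_{loc}$, and its limit is its own regularized upper limit.
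\item An inequality between subharmonic functions which holds a.e.\ holds everywhere. For subharmonic functions bounded above, closed sets of capacity zero are removable and may be ignored in the maximum principle.
\item (Domination principle.) Let $\nu\ne0$ have compact support and finite energy, and let $v\le\nu(\C)\varphi+O(1)$ be subharmonic in $\C$. If $v\le\int\log|\cdot-x|\,d\nu(x)+{\rm const}$ holds $\nu$-a.e., it holds everywhere.
\end{itemize}
We need one deeper result, due to Eremenko, Fuglede and Sodin \cite{EFS}. In the plane, the Riesz charge of the minimum of finitely many differences of subharmonic functions is the infimum of the Riesz charges of their pairwise minima. We use the following special case, whose conclusion holds at every point by fine continuity.

\begin{lemma}[\cite{EFS}]\label{lem_EFS}
Let $w_1,\dots,w_N$ be subharmonic in a plane domain. If $\min(w_i,w_j)$ is subharmonic for all $i\ne j$, then so is $\min(w_1,\dots,w_N)$.
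\end{lemma}

\subsection{A lower bound provided by noise}

Let $e(z)=\delta\sum_{j<2n}\eta_jz^{-j-1}$, so that $\widetilde p_n=[\widetilde q_n(f+e)]_+$.

\begin{lemma}\label{lem_random}
Assume {\bf (N)}, and fix $z\ne0$, $w\in\C$ and $\kappa\in\{0,1\}$. Put $X=w+\kappa e(z)-\widetilde r_n(z)$. Almost surely, for all large $n$ we have $\max_{j<2n}|\eta_j|\le n^3$ and
\begin{equation}\label{random}
 \delta\,\Bigl|\frac{\widetilde q_n(a)^2}{\widetilde q_n(z)^2}-\Bigl(\frac az\Bigr)^{2n\kappa}\Bigr|\lesssim|X|\qquad\text{for all }a\in\T .
\end{equation}
\end{lemma}

\begin{proof}
The first bound follows from Markov's inequality and the Borel--Cantelli lemma.

By Cramer's rule, $X$ is a quotient of two polynomials of degree at most $n+1$ in $\eta_0,\dots,\eta_{2n-1}$, with denominator $\det(z\widetilde c_{i+j}-\widetilde c_{i+j+1})_{i,j<n}$. This determinant and $\det(\widetilde c_{i+j})_{i,j<n}$ are nonzero polynomials in the $\eta_j$, so almost surely they do not vanish. Let $F$ be the numerator or the denominator of $X$, and fix all variables but $\eta_j$. Then $|\partial F/\partial\eta_j|\le(n+1)n^4|F|$, unless $\eta_j$ lies within $n^{-4}$ of one of at most $n+1$ roots. Hence, outside an event of probability $O(n^{-2})$, we have $|\partial X/\partial\eta_j|\lesssim|X|$ for all $j$. By the Borel--Cantelli lemma, this holds almost surely for all large $n$.

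Let a dot denote the derivation $\delta^{-1}\sum_ja^j\partial/\partial\eta_j$, so that $\dot e=(1-(a/z)^{2n})/(z-a)$. Since $\deg\widetilde q_n=n$, we have $\widetilde r_n=f+e+O(z^{-2n-1})$ at infinity. The function $\widetilde q_n^{\,2}\,\dot{\widetilde r}_n$ is a polynomial in $z$, and therefore equals
$$
 [\widetilde q_n^{\,2}\dot e]_+=\frac{\widetilde q_n(z)^2-\widetilde q_n(a)^2}{z-a}.
$$
Thus $(z-a)\dot X=\widetilde q_n(a)^2/\widetilde q_n(z)^2-(a/z)^{2n\kappa}$, and \eqref{random} follows.
\end{proof}

\subsection{Upper envelopes of the numerical kernel}

In the rest of this section we also allow $\ell=\infty$, that is, $\delta=0$. Consider
$$
 \mathcal N_n=\{q\in\mathcal P_n:\ \|q\|\le1,\ \|C_n\vc(q)\|\le\delta_n\}.
$$
The germs obtained by continuing $f$ form a connected unbranched covering $\mathcal R$ of $\C\setminus E$, with at least two and at most countably many sheets. The given branch over $\{|z|>1\}\setminus E$ is called the principal sheet.

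For $q\in\mathcal N_n$ let $p=[qf]_+$ and $R=qf-p$, a holomorphic function on $\mathcal R$. On the principal sheet, the coefficients of $z^{-1},\dots,z^{-n}$ in $R$ are the entries of $C_n\vc(q)$. Subtracting these $n$ terms from $R$, on all sheets, gives a function $R^\flat$. We define
\begin{align*}
 u&=\Bigl(\limsup_{n}\ \sup_{q\in\mathcal N_n}\tfrac1n\log(|p|+|q|)\Bigr)^*&&\text{on }\C,\\
 h&=\max\Bigl\{\Bigl(\limsup_{n}\ \sup_{q\in\mathcal N_n}\tfrac1n\log|R|\Bigr)^*,\,-2\ell\Bigr\}&&\text{on }\mathcal R,\\
 h^\flat&=\max\Bigl\{\Bigl(\limsup_{n}\ \sup_{q\in\mathcal N_n}\tfrac1n\log|R^\flat|\Bigr)^*,\,-2\ell-\log|z|\Bigr\}&&\text{on $\mathcal R$, over }|z|>1 .
\end{align*}
These functions decrease as $\ell$ increases. We know that $\limsup|c_j|^{1/j}\le1$, that $\mathcal N_n$ contains a unit vector, and that $|R-R^\flat|\lesssim\delta$ for $|z|\ge1$. Hence
\begin{equation}\label{basic}
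 u\le\varphi,\qquad\max_\T u=0,\qquad h=\max(h^\flat,-2\ell)\ \text{ over }|z|>1,
\end{equation}
and $h^\flat\le-\log|z|$ on the principal sheet. Over a disk in $\C\setminus E$, we write $f_j,R_j,h_j,h_j^\flat$ for the restrictions to the $j$th sheet. The following identity is the key to all our results.

\begin{proposition}\label{prop_key}
There is a finite constant $\lambda\in[0,\ell]$ such that, outside $E$,
\begin{equation}\label{key}
 u+\min_jh_j=-2\lambda\quad\text{for }|z|\le1,\qquad u+\min_jh^\flat_j=-2\lambda\quad\text{for }|z|>1 .
\end{equation}
\end{proposition}

\begin{proof}
{\em Step 1: a lower bound for finite $\ell$.} Take any noise satisfying {\bf (N)}, and put $q=\widetilde q_n$. Almost surely $\|C_n\vc(q)\|\lesssim\delta$, so that $q$ belongs to $\mathcal N_n$ up to a power of $n$. Fix $z\notin E\cup\T$ and a sheet $j$. We apply Lemma~\ref{lem_random} with $w=f_j(z)$ and with $a\in\T$ such that $|q(a)|\ge1$.

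For $|z|<1$ we take $\kappa=0$. Then $qX=R_j-[qe]_+$ with $|[qe]_+(z)|\lesssim\delta$, and \eqref{random} gives
$$
 \delta\lesssim|q(z)|\,\bigl(|R_j(z)|+\delta\bigr).
$$
For $|z|>1$ we take $\kappa=1$. Then $qX=R_j+qe-[qe]_+$. By the Pad\'e conditions for the noisy data, this is the sum of $R_j^\flat$ and of the terms of $qe$ of degree less than $-n$. Hence
$$
 \delta\lesssim|q(z)|\,\bigl(|R_j^\flat(z)|+\delta|z|^{-n}\bigr).
$$
We have shown that, almost surely,
\begin{equation}\label{lower}
 u(z)\ \ge\ \liminf_{n}\frac1n\log|\widetilde q_n(z)|\ \ge\
 \begin{cases}-2\ell-h_j(z),&|z|<1,\\-2\ell-h_j^\flat(z),&|z|>1.\end{cases}
\end{equation}
The outer terms are not random. Therefore $u+h^\flat\ge-2\ell$ and $u+h\ge-2\ell$, the latter also over $\T$ by upper semicontinuity. Since $h\le\max(u,-2\ell)$, we conclude that $u\ge-\ell$.

{\em Step 2: subharmonicity.} Let $i\ne j$. Away from the isolated zeros of $f_i-f_j$, the quantities $\max(|R_i|,|R_j|)$ and $|p|+|q|$ are comparable, uniformly in $n$ and $q$. Together with $u\ge-\ell$ and \eqref{basic}, this yields
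\begin{equation}\label{twosheets}
 \max(h_i,h_j)=u,\qquad\max(h_i^\flat,h_j^\flat)=u .
\end{equation}
So at each point at most one sheet has $h_j<u$, and the minima in \eqref{key} are attained. Also $h\not\equiv-\infty$, so that $W=u+\min_jh_j$ is finite q.e.

By \eqref{twosheets}, the functions $\min(u+h_i,u+h_j)=h_i+h_j$ are subharmonic. Lemma~\ref{lem_EFS}, followed by a decreasing limit over the number of sheets, shows that $W$ is subharmonic in $\C\setminus E$. As $W\le2\varphi$, it extends subharmonically to $\C$. In the same way, $W^\flat=u+\min_jh_j^\flat$ extends subharmonically to $|z|>1$. In this region $W=\max(W^\flat,u-2\ell)$, and the principal sheet gives $W^\flat\le0$.

{\em Step 3: the maximum principle.} Put $-2\lambda=\max_\T W$. Then $\lambda$ is finite, and $0\le\lambda\le\ell$. We have $W\le-2\lambda$ for $|z|\le1$. Since $W^\flat\le W$ is bounded above, we also have $W^\flat\le-2\lambda$ for $|z|>1$.

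If $\lambda=\ell$, the opposite inequalities were shown in Step~1. If $\lambda<\ell$, then $W\le\max(-2\lambda,\varphi-2\ell)=-2\lambda$ in some disk of radius greater than one. Thus $W$ has an interior maximum, and is constant in this disk. Then $W^\flat=-2\lambda$ in an annulus, and hence for all $|z|>1$.
\end{proof}

Let $\mu$ be the Riesz measure of $u$, and put
$$
 D=\{z\in\C\setminus E:u(z)>-\lambda\},\qquad K=\C\setminus D .
$$

\begin{proposition}\label{prop_cut}
The following statements hold.
\begin{description}
\item[(a)] We have $u\ge-\lambda$, the set $K$ is a cut, and $D$ is connected. On the branch of $f$ which is holomorphic in $D$, we have $h=\max(-2\lambda-u,-2\ell)$.
\item[(b)] The measure $\mu$ is a probability measure of finite energy. Its restriction to $D$ is carried by $\{z\in\T:u(z)=0\}$, and vanishes if $\lambda<\ell$.
\item[(c)] If an open disk $B\subset\C\setminus E$ meets both $K$ and $D$, then $B\cap D$ is disconnected. Moreover, $\lambda>0$.
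\end{description}
\end{proposition}

\begin{proof}
(a) The bound $u\ge-\lambda$ follows from \eqref{key} and \eqref{twosheets}. By \eqref{basic} and \eqref{key},
$$
 \min_jh_j=\max(-2\lambda-u,-2\ell)\qquad\text{in }\C\setminus E .
$$
Hence $D$ is the projection of the open set $\{h<-\lambda\}\subset\mathcal R$. By \eqref{twosheets} the projection is injective on this set, which contains the principal sheet near $\infty$. So $D$ is open and $K$ is a cut. Since $u=-\lambda$ on $\partial D\setminus E$, the maximum principle excludes bounded components of $D$.

(b) On the branch found in (a), $u+h$ is constant in the unit disk and in the open set $\{u<2(\ell-\lambda)\}$, while $u+h^\flat$ is constant for $|z|>1$. Two subharmonic functions with constant sum are harmonic. This proves the claims on $\mu|_D$. For $|z|>1$, \eqref{key} gives $\log|z|-2\lambda\le u\le\log|z|$, so that $\mu$ has mass one. Its energy is finite because $u$ is locally bounded.

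(c) If $B\cap D$ were connected, a single sheet $j$ would satisfy $h_j<-\lambda$ on $B\cap D$, and $h_j=-\lambda$ on $B\cap K$. This contradicts the maximum principle. If $\lambda=0$, then $u=\varphi$, and a small disk centered on $\T\setminus E$ contradicts what we have just shown.
\end{proof}

\subsection{The critical noise level}

\begin{lemma}\label{lem_touch}
Suppose that $\mu(D)=0$. If $v\le u$ is subharmonic in $\C$ and $\max_\T v=0$, then $v=u$ in $D$.
\end{lemma}

\begin{proof}
Otherwise $u-v$ is superharmonic and positive in $D$. Then, for some $\epsilon>0$,
$$
 v+\epsilon(u+\lambda)\le u
$$
on a large circle. As $u+\lambda$ tends to zero at $\partial D\setminus E$, the maximum principle extends this inequality to the part of $D$ inside the circle. It is trivial on $K\setminus E$, and so holds everywhere inside the circle. At a point of $\T$ with $v=0$ we have $u=0$, and obtain the contradiction $\epsilon\lambda\le0$.
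\end{proof}

We use the index $\infty$ for the objects belonging to $\ell=\infty$. By Proposition~\ref{prop_cut}, $u_\infty+\lambda_\infty$ is the Green function of $K_\infty$. Its maximum on $\T$ is $\lambda_\infty$.

\begin{lemma}\label{lem_critical}
We have $\lambda=\min(\ell,\lambda_\infty)$ and
\begin{equation}\label{sandwich}
 u_\infty\le u\le u_\infty+2(\lambda_\infty-\lambda).
\end{equation}
Moreover, $\mu(D)=0$ if and only if $\ell\ge\lambda_\infty$.
\end{lemma}

\begin{proof}
The monotonicity of $u,h,h^\flat$ in $\ell$ and \eqref{key} give \eqref{sandwich}. In particular $\lambda\le\lambda_\infty$, and equality implies $u=u_\infty$ and $\mu(D)=0$.

Conversely, let $\mu(D)=0$. Lemma~\ref{lem_touch} shows that $u=u_\infty$ in $D$, so that $D=\{u_\infty>-\lambda\}\setminus E$. If $\lambda<\lambda_\infty$, the level set $\{u_\infty=-\lambda\}$ contains a noncritical point of $u_\infty$ in $D_\infty$. A small disk about this point contradicts Proposition~\ref{prop_cut}(c).

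Thus $\mu(D)=0$ is equivalent to $\lambda=\lambda_\infty$. Since $\lambda<\ell$ implies $\mu(D)=0$, all assertions follow.
\end{proof}

For finite $\ell$, Proposition~\ref{prop_cut} shows that $u+\lambda-\ell$ satisfies \eqref{frostman}. Therefore
\begin{equation}\label{identify}
 \mu_K=\mu,\qquad u_K+\ell=u+\lambda .
\end{equation}
From now on $K_\ell$ denotes this cut $K$, and we write $\theta=\theta(\ell)=\theta_K$ and $\gamma=\gamma_K$.

\section{Determinants and proofs of Theorems~\ref{thm_cut} and~\ref{thm_rank}}\label{sec4}

We begin with some properties of \eqref{LambdaK} for an arbitrary compact set $L$. Both $\nu(L)$ and $-I(\nu)$ are weakly upper semicontinuous, and the maximizer is unique. Hence every maximizing sequence $\nu_k$ satisfies $\nu_k\to\mu_L$ and $\nu_k(L)\to\theta_L$. It follows that $\theta_L$ is continuous in $\ell$, and that the convex function $\Lambda_L$ has the derivative $2\theta_L$. Upper semicontinuity also gives $\Lambda_{L^\rho}\to\Lambda_L$ as $\rho\to0$, where $L^\rho$ is the closed $\rho$-neighborhood of $L$.

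\begin{lemma}\label{lem_dimension}
Let $L$ be compact, and let $V_n\subset\mathcal P_n$ be subspaces. Suppose that $v\le-\ell$ q.e.\ on $L$ whenever $v$ is an $L^1_{loc}$ limit point of $\frac1n\log|q_n|$ with $q_n\in V_n$, $\|q_n\|=1$. Then $\limsup\frac1n\dim V_n\le1-\theta_L(\ell)$.
\end{lemma}

\begin{proof}
Let $\nu=\mu_L|_{\T\setminus L}$, a measure of mass $1-\theta_L$, and let $\psi=\int\log|\cdot-x|\,d\nu(x)$. If the assertion fails, then for some $0<\epsilon<\theta_L$ and along a subsequence we can prescribe zeros of unit vectors $q_n\in V_n$ with limit distribution $\nu+\epsilon\tau$. For a limit point $v$, the function $v-\psi-\epsilon\varphi$ is then subharmonic.

By \eqref{frostman}, the inequality
$$
 (v-\psi-\epsilon\varphi)+\epsilon(u_L+\ell)\le u_L-\psi
$$
holds $\mu_L$-a.e.\ on $L$. The left-hand side is at most $\theta_L\varphi+O(1)$. The right-hand side is the potential of $\mu_L|_L$ up to a constant. By domination the inequality holds everywhere. Hence $v\le-\epsilon\ell$ q.e.\ on $\T$, and so $v\le\varphi-\epsilon\ell$. By Hartogs' lemma, this contradicts $\|q_n\|=1$.
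\end{proof}

Let $H_{k,n}=(c_{i+j})_{0\le i<k,\,0\le j<n}$ and $H_n=H_{n,n}$. We will bound
$$
 \Phi_n(\ell)=\frac1{n^2}\sum_{j=1}^n\log^+\frac{\sigma_j(H_n)}{\delta_n}
$$
from below using our cut, and from above using an arbitrary cut.

\begin{lemma}\label{lem_lower}
For every $\ell>0$ we have $\liminf\Phi_n(\ell)\ge\Lambda_{K_\ell}(\ell)$.
\end{lemma}

\begin{proof}
Suppose first that $\ell\le\lambda_\infty$, so that $u=u_K$. Put $\Delta_{k,n}(\delta)=\det(I+\delta^{-2}H_{k,n}^*H_{k,n})$, which is symmetric in $k$ and $n$. As a quotient of Gram determinants,
$$
 \frac{\Delta_{k,n+1}(\delta_n)}{\Delta_{k,n}(\delta_n)}=\min\bigl\{\|q\|^2+\delta_n^{-2}\|H_{k,n+1}\vc(q)\|^2:\ q\text{ monic of degree }n\bigr\}.
$$
For $k\ge n$, the minimizer divided by the square root of the minimum belongs to $\mathcal N_n$. Since $u=\log|z|-\gamma+o(1)$ at infinity, Hartogs' lemma and Cauchy's estimate on large circles bound the coefficient of $z^n$ of any element of $\mathcal N_n$ by $e^{-n\gamma+o(n)}$. Taking $k=n$ and then $k=n+1$, we find
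\begin{equation}\label{incr1}
 \log\Delta_{n+1,n+1}(\delta_n)-\log\Delta_{n,n}(\delta_n)\ge4n\gamma-o(n).
\end{equation}

Next let $V_n$ be spanned by the right singular vectors of $H_{n+1}$ with singular values below $n\delta_n$. Its unit vectors lie in $n\mathcal N_n$. By Lemma~\ref{lem_dimension} with $L=K$,
\begin{equation}\label{count}
 \#\{j:\sigma_j(H_{n+1})\ge n\delta_n\}\ge\theta n-o(n).
\end{equation}
When $\delta_n$ is replaced by $\delta_{n+1}$, no factor $1+\sigma_j^2/\delta^2$ decreases, and those counted in \eqref{count} are multiplied by $e^{4\ell}-o(1)$. Hence
\begin{equation}\label{incr2}
 \log\Delta_{n+1,n+1}(\delta_{n+1})-\log\Delta_{n+1,n+1}(\delta_n)\ge4n\ell\theta-o(n).
\end{equation}
We add \eqref{incr1} and \eqref{incr2}, use \eqref{euler}, and sum over $n$. This gives $\log\Delta_{n,n}(\delta_n)\ge2n^2\Lambda_K(\ell)-o(n^2)$. The left-hand side equals $2n^2\Phi_n(\ell)+O(n)$, which proves the claim.

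For $\ell\ge\lambda_\infty$ we have $K=K_\infty$, $\theta=1$ and $\Lambda_K(\ell)=2\ell+\log\cp K$. By \eqref{count} at the level $\lambda_\infty$ and interlacing, $\Phi_n(\ell)\ge\Phi_n(\lambda_\infty)+2(\ell-\lambda_\infty)-o(1)$. This proves the claim for $\ell>\lambda_\infty$.
\end{proof}

Now let $L$ be any cut and $\rho>0$. Choose a cycle $\Gamma\subset L^\rho\setminus L$ which winds once around each point of $L$. Let $G$ be the Gram matrix, in the basis of monomials of $\mathcal P_{n-1}$, of the norm
$$
 \|q\|_G^2=\|q\|^2+\delta_n^{-1}\int_\Gamma|q|^2\,|dz| .
$$
Let $V\subset\mathcal P_{n-1}$ be spanned by the right singular vectors of $H_n$ with singular values at most $\delta_n$. The compression $G_V$ of $G$ to $V$ satisfies $G_V\ge I$.

\begin{lemma}\label{lem_upper}
We have $\Phi_n(\ell)+n^{-2}\log\det G_V\le\Lambda_{L^\rho}(\ell)+o(1)$.
\end{lemma}

\begin{proof}
The matrix $H_n$ represents the symmetric bilinear form $b(q,s)=\frac1{2\pi i}\oint_\Gamma qsf\,dz$. Hence $|b(q,s)|\le A\delta_n\|q\|_G\|s\|_G$, with $A$ independent of $n$. By the Takagi factorization, there is an orthonormal basis of right singular vectors $s_j$ with $b(s_i,s_j)=0$ for $i\ne j$ and $b(s_j,s_j)=\sigma_j(H_n)$. Let $V$ be spanned by $s_{k+1},\dots,s_n$.

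Replacing $\sigma_{k+1},\dots,\sigma_n$ by zero gives a form bounded by $(A+1)\delta_n\|q\|_G\|s\|_G$, which descends to the quotient $\mathcal P_{n-1}/V$. The Gram determinant of $s_1,\dots,s_k$ in the quotient norm is $\det G/\det G_V$. Therefore
$$
 \sigma_1\cdots\sigma_k\le\bigl((A+1)\delta_n\bigr)^k\,\frac{\det G}{\det G_V}.
$$
Let $w=e^\ell$ on $L^\rho$ and $w=1$ on $\T\setminus L^\rho$. Heine's integral formula for $\det G$ gives
$$
 \det G\le e^{O(n)}\max_{z_1,\dots,z_n\in L^\rho\cup\T}\ \prod_{i<j}\bigl(|z_i-z_j|\,w(z_i)w(z_j)\bigr)^2 .
$$
By the theorem on weighted Fekete points \cite[\S III.1]{ST}, the maximum equals $\exp(n^2\Lambda_{L^\rho}(\ell)+o(n^2))$.
\end{proof}

Our last lemma serves for strict monotonicity and for uniqueness.

\begin{lemma}\label{lem_compare}
Let $\ell<\lambda_\infty$. Let $u',\mu',\theta',\gamma'$ belong to problem \eqref{LambdaK} for some compact set $L$ and some level $\ell'>0$. If $u'\le u$ and $\theta'\le\theta$, then $\theta'=\theta$ and $\gamma'=\gamma$.
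\end{lemma}

\begin{proof}
The measure $\nu=\mu'|_{\T\setminus L}$ is carried by points of $\T\setminus E$ where $u'=0$. At these points $u=0$, so they lie in $D$. The theorem of de la Vall\'ee Poussin \cite[\S IV.4]{ST} says that two finite potentials $u'\le u$ satisfy $\mu'\le\mu$ on the set $\{u'=u\}$. Thus $\nu\le\mu|_D$.

The masses satisfy $1-\theta'\ge1-\theta>0$, so that $\nu=\mu|_D$ and $\theta'=\theta$. Hence $u-u'\ge0$ is superharmonic in $D$ and has a zero there. It vanishes in all of $D$, and $\gamma'=\gamma$ follows by letting $z\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm_cut} and~\ref{thm_rank}]
{\em Extremality and numerical rank.} Lemmas~\ref{lem_lower} and~\ref{lem_upper}, with $\rho\to0$, show that
\begin{equation}\label{limit}
 \lim_{n\to\infty}\Phi_n(\ell)=\Lambda_{K_\ell}(\ell)=\Lambda(\ell)\qquad\text{for all }\ell>0 .
\end{equation}
So $K_\ell$ is extremal. The functions $\Phi_n$ are convex, and hence so is $\Lambda$. It lies below the differentiable function $\Lambda_{K_\ell}$ and touches it at $\ell$. Therefore $\Lambda$ is differentiable with $\Lambda'=2\theta$, and $\theta$ is continuous and nondecreasing. By convexity, the left derivatives $\frac2n\#\{j:\sigma_j(H_n)>\delta_n\}$ of $\Phi_n$ converge to $\Lambda'$. Since $C_n$ is $H_n$ with one more column, interlacing gives \eqref{rank}.

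{\em Parts (b) and (c).} If $L$ is any cut, then $\Lambda_L(\ell)\ge\Lambda(\ell)=2\ell+\log\cp K_\infty$ for large $\ell$. In particular $\cp L>0$, and \eqref{frostman} shows that $\Lambda_L(\ell)=2\ell+\log\cp L$ for large $\ell$. Hence $K_\infty$ has minimal capacity, so that $\lambda_\infty=\ell_*$ and $u_\infty=g_*-\ell_*$. Parts (b) and (c) now follow from Proposition~\ref{prop_cut}, Lemma~\ref{lem_critical}, \eqref{identify} and the monotonicity of $u$ in $\ell$.

{\em Part (a).} If $\theta(\ell)=0$, then $\mu=\tau$ and $u=\varphi$. Hence $K=E$, and $f$ would be single-valued. Thus $\theta>0$.

Suppose that $\theta$ is constant on $[\ell,\ell']$ with $\ell<\ell'<\ell_*$. By Lemma~\ref{lem_compare}, $\gamma$ takes the same value at both endpoints. Then \eqref{euler} gives $\Lambda(\ell')-\Lambda(\ell)=\theta\cdot(\ell'-\ell)$, which contradicts $\Lambda'=2\theta$. So $\theta$ is strictly increasing on $(0,\ell_*]$.

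To see that $\theta(\ell)\to0$ as $\ell\to0$, let $L$ be the union of the segments $[0,a]$ with $a\in E$, $|a|\le1$. Continuation along rays shows that $L$ is a cut, and $\tau(L)=0$. As $L$ lies in the closed unit disk, $0\le I(\mu_L)\le2\ell$. Hence $\mu_L\to\tau$ and $\theta_L\to0$ as $\ell\to0$. Thus $0\le\Lambda(\ell)\le2\ell\theta_L=o(\ell)$, and $\Lambda'(\ell)\to0$ by convexity. This proves (a). The remaining assertions of Theorem~\ref{thm_rank} follow from (a) and \eqref{rank}.

{\em Uniqueness of the measure.} Let $L$ be extremal for $\ell$. If $\ell\ge\ell_*$, then $2\theta_L=\Lambda'=2$. So $L$ has minimal capacity, and $\mu_L=\mu_*$.

Let $\ell<\ell_*$ and $0<\epsilon<\ell$. By \eqref{limit} and Lemma~\ref{lem_upper}, we have $\log\det G_V\le\epsilon^2n^2$ for small $\rho$ and large $n$. Hence at most $\epsilon n$ eigenvalues of $G_V$ exceed $e^{\epsilon n}$. The other eigenvectors span a space of dimension at least $(1-\theta-\epsilon)n-o(n)$. Its unit vectors belong to $\mathcal N_n$, and by Cauchy's formula they are $O(e^{-n(\ell-\epsilon)})$ on $L$. Lemma~\ref{lem_dimension} gives $\theta_{K\cup L}(\ell-\epsilon)\le\theta+\epsilon$, and thus $\theta_{K\cup L}(\ell)\le\theta$.

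By domination, $u_{K\cup L}\le u$. Lemma~\ref{lem_compare} and \eqref{euler} yield $\Lambda_{K\cup L}(\ell)=\Lambda(\ell)$. Then both $\mu_K$ and $\mu_L$ are maximizers for $K\cup L$, and so they coincide.

{\em The cut has zero area.} Let $v$ be a smooth complex function with compact support in a disk $B\subset\C\setminus(E\cup\T)$. For small real $s$, the image $K^{(s)}$ of $K$ under $z\mapsto z+sv(z)$ is a cut: at the image of $z\in D\cap B$, use the same sheet over $B$ as at $z$. Its value $\Lambda_{K^{(s)}}(\ell)$ is the maximum, over probability measures $\nu$ on $K\cup\T$, of
$$
 2\ell\nu(K)-I(\nu)+s\operatorname{Re}J(\nu)+O(s^2),\qquad J(\nu)=\iint\frac{v(x)-v(y)}{x-y}\,d\nu(x)d\nu(y),
$$
with a uniform remainder. Since $K$ is extremal, the maximizers $\nu_s$ satisfy $s\operatorname{Re}J(\nu_s)\ge-O(s^2)$. They tend to $\mu$ as $s\to0$. The kernel of $J$ is bounded and continuous off the diagonal, and $\mu$ has no atoms, so $J(\nu_s)\to J(\mu)$. Using both signs of $s$, and $iv$ in place of $v$, we get $J(\mu)=0$.

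Let $\widehat\mu(z)=\int\frac{d\mu(x)}{z-x}=2\partial u(z)$. The Cauchy--Pompeiu formula gives
$$
 \int\widehat\mu^{\,2}\,\overline\partial v\,dA=-\pi J(\mu)=0,
$$
where Fubini's theorem applies because $\mu$ has finite energy. Hence $\widehat\mu^{\,2}$ agrees a.e.\ with a function holomorphic in $\C\setminus(E\cup\T)$. It vanishes a.e.\ on the level set $K\setminus E$ of $u$. If $K$ had positive area, we would have $u\equiv-\lambda$ outside or inside $\T$. The first case is impossible at infinity. In the second case $\T\subset K$, so that $u\le\varphi-\lambda$, contrary to \eqref{basic}.
\end{proof}

\section{Proof of Theorem~\ref{thm_noise}}\label{sec5}

Almost surely $\max_j|\widetilde c_j-c_j|\lesssim\delta_n$, and the same bound holds in part (d). Hence $\widetilde q_n$ belongs to $\mathcal N_n$ up to a power of $n$. We first show that
\begin{equation}\label{L1}
 \frac1n\log|\widetilde q_n|\to u\qquad\text{in }L^1_{loc}(\C).
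\end{equation}

If $\ell\ge\ell_*$, every limit point $v$ satisfies $v\le u$ and $\max_\T v=0$. By Lemma~\ref{lem_touch} we have $v=u$ in $D$, and hence a.e. No randomness is used here.

If $\ell\le\ell_*$, then $\lambda=\ell$. Choose in \eqref{lower} a sheet attaining the minimum in \eqref{key}. For each $z\notin E\cup\T$ we obtain, almost surely,
\begin{equation}\label{pointwise}
 \frac1n\log|\widetilde q_n(z)|\to u(z).
\end{equation}
By Fubini's theorem, almost surely \eqref{pointwise} holds for a.e.\ $z$. By compactness in $L^1_{loc}$, this implies \eqref{L1}.

Taking Riesz measures in \eqref{L1} proves (a) for the denominators.

Next, $\widetilde q_nf-\widetilde p_n=R-[\widetilde q_ne]_+$, where $|[\widetilde q_ne]_+|\lesssim\delta(1+|\widetilde q_n|)$ in the whole plane. By Proposition~\ref{prop_cut}(a) and \eqref{identify}, we have in $D$
\begin{equation}\label{numerator}
 \limsup_n\frac1n\log|\widetilde q_nf-\widetilde p_n|\le\max(-2\lambda-u,\,-2\ell,\,u-2\ell)=u-2\min(g_\ell,\ell).
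\end{equation}
Indeed, the middle term of the maximum does not exceed the mean of the other two.

Let $L\subset D\setminus\supp\mu$ be compact. By Hartogs' lemma, \eqref{numerator} holds uniformly on $L$. Let $s_n$ be the monic factor of $\widetilde q_n$ formed with its zeros in a small neighborhood of $L$. It has degree $o(n)$. The functions $\frac1n\log|\widetilde q_n/s_n|$ are harmonic near $L$, and by \eqref{L1} they converge to $u$ uniformly on $L$. Since $\cp\{|s_n|\le e^{-\epsilon n}\}\to0$, part (b) follows.

In particular, $\widetilde p_n/\widetilde q_n\to f\not\equiv0$ locally in area measure on $D\setminus\supp\mu$, whose complement has zero area. Hence \eqref{L1} also holds for $\widetilde p_n$. This completes the proof of (a) and of (d).

In (c), the upper bound follows from \eqref{pointwise} and \eqref{numerator}. For the lower bound we use \eqref{random} with $\kappa=0$, $w=f(z)$, and a point $a\in\T$ with $1\le|\widetilde q_n(a)|\le\sqrt{n+1}$. By assumption $u(z)=g_\ell(z)-\ell\ne0$, so that \eqref{pointwise} gives
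$$
 |f(z)-\widetilde r_n(z)|\ \gtrsim\ \delta\,\Bigl|\frac{\widetilde q_n(a)^2}{\widetilde q_n(z)^2}-1\Bigr|
 \ =\ \exp\bigl(-2n\min(g_\ell(z),\ell)+o(n)\bigr).
$$
This proves Theorem~\ref{thm_noise}.\qed

\section{Related results}\label{sec6}

\subsection{Exact data}
Our cuts connect two classical extremal problems. For $\ell\ge\ell_*$ we recover the cut of minimal capacity of Stahl \cite{St85,St97}; for zero noise, Theorem~\ref{thm_noise}(d) is his result. In the range of Example~\ref{exa2}, the $k$th singular value of the infinite Hankel matrix behaves like $e^{-2k/\alpha}$. By \cite{AAK} this is the rate of best rational approximation on $|z|\ge1$. That rate was determined by Gonchar and Rakhmanov \cite{GR} in terms of a minimal condenser capacity, see also \cite{BSY}.

Those authors first construct an extremal cut and then exploit its symmetry. Here the cut is read off from the numerical kernel, and its extremality is proved afterwards. For positive definite Hankel matrices no cut has to be chosen. The smallest eigenvalue is then classical \cite{WW}, and the determinants are covered by weighted potential theory \cite{BB,ST}.

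\subsection{Noise}
Noisy rational functions were studied in \cite{Fr,GP}, and purely random series in \cite{DV}. For functions with branch points, the closest work is that of Costin, Dunne and Meynig \cite{CDM}. They obtained the degree at which Pad\'e approximation breaks down, proportional to $\log(1/\delta)$, in terms of the conformal map of Stahl's domain. The critical value $\ell_*$, and the place where the first noise poles appear, should be credited to them. To our knowledge, the numerical rank, the limit distribution of poles and the convergence beyond this threshold are new.

\subsection{Origin of the tools}
The use of Lemma~\ref{lem_EFS} with relations like \eqref{twosheets} goes back to the approach of Eremenko and Sodin \cite{ES} to the second main theorem of value distribution. Here the branches of $f$ take the place of the target values. Bounding products of Hankel singular values by Hermitian determinants, as in Lemma~\ref{lem_upper}, is an idea of Parfenov \cite{Pa}. Differentiating a limit of convex determinant functionals is familiar from \cite{BB}. The variation at the end of \S\ref{sec4} is the usual one for critical measures \cite{MR}.

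\section{Conclusions}\label{sec7}

For functions satisfying {\bf (A)} and precision $e^{-2n\ell}$, the single measure $\mu_\ell$ describes both the linear algebra and the approximation theory of the $[n-1|n]$ Pad\'e problem.
\begin{itemize}
\item Its mass on the cut is the relative numerical rank found by the SVD, see Theorem~\ref{thm_rank}.
\item For noise satisfying {\bf (N)}, it is the limit distribution of poles and zeros, see Theorem~\ref{thm_noise}(a).
\item Its potential bounds the error of the noisy approximant, with the exact rate for $\ell\le\ell_*$, see Theorem~\ref{thm_noise}(b),(c).
\end{itemize}
These are $n$th root statements. They allow $o(n)$ further spurious poles, so they do not give the uniform convergence asked about in \cite{GGT}. They also do not estimate the distance between the pole and the zero of an individual doublet. For the degree finally selected by the algorithm of \cite{GGT} we have only an upper bound. A matching lower bound would require control of the very last singular value.

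\end{document}
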